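# Sharp sensitivity analysis over all harmed strata in multi-arm trials with outcomes truncated by death

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $J$-arm trial with outcomes truncated by death, dropping monotonicity admits $2^J-J-1$ harmed principal strata. Multi-arm sensitivity analyses have handled them by keeping only a few, or by making them equally large. We ask how many harmed strata an exhaustive analysis needs. For any transitive system of bounds on the survivor average causal effects, including the hypothesis that they all vanish, we show that $2J-1$ suffice, even when principal ignorability fails at the same time. Within these strata, the survivors of each arm form an interval of a single latent score. For discrete outcomes, this reduces the search over all violations of both assumptions to a linear program of polynomial size. Without transitivity the search is NP-hard. With neither assumption in force, we derive all testable implications of no effect, bound what a trial can prove beyond its $k$-arm subtrials, and show that the order of $\sqrt n$ survivors among $n$ participants is necessary, and can be sufficient, to detect an effect. In a location model, we calculate how steep a dose–response gradient the harmed strata can produce.

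*Keywords:* Convex order; Monotonicity; Multiple treatments; Partial identification; Principal stratification; Survivor average causal effect.

## 1 Introduction

An outcome such as body weight or quality of life is undefined for a participant who dies before it is measured. If treatment changes who dies, survivors' outcomes can differ between arms although treatment changes nobody's outcome. Principal stratification (Frangakis and Rubin, 2002) groups participants by the set of arms under which they would survive, and compares two arms only within groups that survive both. These contrasts are the survivor average causal effects (SACEs). They are commonly identified through two untestable assumptions. Monotonicity says that a higher treatment level never causes death. Principal ignorability says that the strata surviving a given arm share their mean outcome, given covariates.

With $J$ arms, $2^J-J-1$ strata violate monotonicity. Wang et al. (2017) excluded these harmed strata and obtained sharp tests for binary outcomes. Luo et al. (2023) admitted violations between adjacent strata. Tong et al. (2024) attached a sensitivity function to every harmed stratum, and retained principal ignorability while varying these functions. In their four-arm application, the eleven functions are set equal, or all but three are set to zero.

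Sharp results without monotonicity are available for two arms (Zhang and Rubin, 2003; Imai, 2008), and Chen et al. (2026) relax both assumptions jointly in that case. Bounds on the proportion of violators appear in Kwon and Roth (2024), for a binary treatment, and in the general programs of Duarte (2026), which optimize over distributions of response types. The instrumental inequality of Pearl (1995) allows many arms, but tests the stronger hypothesis that no individual's outcome is affected. Table 1 compares the closest methods.

**Table 1.** Related methods for survivor effects.

| | Wang et al. (2017) | Tong et al. (2024) | Chen et al. (2026) | This article |
|---|---|---|---|---|
| *Arms* | $J$ | $J$ | 2 | $J$ |
| *Harmed strata* | Excluded | Each one specified | Odds ratio specified | Only their total bounded |
| *Stratum means* | Unrestricted | Ratios specified | Ratios bounded | Range bounded |
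| *Joint relaxation* | No | No | Yes | Yes |
| *Output* | Sharp tests | Point estimates | Sharp bounds | Sharp tests |

A conclusion that withstands a few configurations of harmed strata may be overturned by one that was not tried. In this article, we therefore ask how many harmed strata it takes to explain a trial, and whether all configurations can be searched. We prove that $2J-1$ always suffice, whatever the outcome distribution, although no stratum can be ruled out in advance. The search is tractable because of a property noted by Tong et al. (2024): effects within a stratum are transitive. We then determine what a multi-arm trial can establish when the harmed strata are unrestricted. The arguments use classical facts about the convex order, which are credited where they are used.

Section 2 defines the sensitivity model. Section 3 gives the reduction and the linear program. Section 4 treats unrestricted violations, and Section 5 studies a dose–response model. Section 6 discusses limitations. Proofs of the theorems and propositions are in the Supplementary Material.

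## 2 Notation, causal estimands, and assumptions

Let $Z\in\mathcal J=\{1,\ldots,J\}$, with $J\ge2$, be the randomized arm. Let $S(z)\in\{0,1\}$ be potential survival, and let $Y(z)$ be the potential outcome, defined when $S(z)=1$. We observe $Z$, $S=S(Z)$ and, for survivors, $Y=Y(Z)$. Covariates are suppressed, so the results apply within a covariate level or to the trial with covariates ignored. Randomization identifies the measures
$$P_z(\cdot)=\Pr\{S(z)=1,\ Y(z)\in\cdot\},$$
which we assume have finite first moments. The mass of $P_z$ is the survival rate $p_z$. A *population* is a joint law of all the potential variables. It is *compatible* if it reproduces $P_1,\ldots,P_J$.

We write the principal stratum as the set $G=\{z:S(z)=1\}$ and put $e_g=\Pr(G=g)$. For $e_g>0$ and $z,z'\in g$, define
$$\mu_g(z)=E\{Y(z)\mid G=g\},\qquad \Delta_g(z,z')=\mu_g(z)-\mu_g(z').$$
Monotonicity permits only the collection $\mathcal Q$ consisting of $\emptyset$ and the sets $\{z,\ldots,J\}$. The other strata are *harmed*. We study hypotheses of the form
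$$H(c):\quad \Delta_g(z,z')\le c_{zz'}\quad\text{whenever } e_g>0 \text{ and } z,z'\in g,$$
where $c_{zz'}\in[0,\infty]$ and $c_{zz}=0$. We call $c$ *transitive* if $c_{zz''}\le c_{zz'}+c_{z'z''}$ for all $z,z',z''$.

**Example 1.** The following choices are transitive.

- Taking $c=0$ gives the hypothesis $H_0$ that every SACE is zero.
- Taking $c_{zz'}=d$ for $z\ne z'$ says that no SACE exceeds $d$ in absolute value.
- Taking $c_{zz'}=0$ for $z\le z'$, and $\infty$ otherwise, says that every stratum has a nondecreasing dose–response curve.

The hypothesis $H_0$ also covers the arm-invariant model $\mu_g(z)=\delta_g\theta_z$ used in the application of Tong et al. (2024). For positive $\theta_z$, this model holds for some $\delta_g$ exactly when $Y(z)/\theta_z$ satisfies $H_0$.

We replace the two identifying assumptions by the following restrictions.

**Assumption 1** (*Bounded harm*). $\Pr(G\notin\mathcal Q)\le h$, for a given $h\in[0,1]$.

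**Assumption 2** (*Bounded stratum means*). $\mu_g(z)\in B_z$ whenever it is defined, for given closed intervals $B_z$.

Monotonicity is the case $h=0$. Principal ignorability, in the extended form of Tong et al. (2024), is the case in which $B_z$ contains only the observed survivor mean. Taking $h=1$ and $B_z=\mathbb R$ imposes nothing.

We call $H(c)$ *attainable* if some compatible population satisfies it together with Assumptions 1 and 2. A sensitivity analysis is sharp if it refutes exactly the hypotheses that are not attainable.

## 3 Reduction of the harmed strata and computation

### 3.1 Window populations

Write $\langle y\rangle$ for a unit point mass at $y$. For finite measures, write $\nu\preceq P$ if $\int f\,d\nu\le\int f\,dP$ for every convex $f$. This is the convex order: the measures have the same mass and mean, and $\nu$ is less dispersed. The violation of principal ignorability in arm $z$ is described by the distribution of stratum means,
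$$\nu_z=\sum_{g\ni z}e_g\langle\mu_g(z)\rangle .$$
Under principal ignorability, $\nu_z$ is concentrated at one point.

A *window population* has a uniform latent score $U$, intervals $T_1,\ldots,T_J$, and nondecreasing functions $q_1,\ldots,q_J$, such that
$$S(z)=\mathbf 1(U\in T_z),\qquad E\{Y(z)\mid U\}=q_z(U)\quad\text{for }U\in T_z.$$
The intervals have at most $2J$ endpoints, so at most $2J-1$ strata other than $\emptyset$ have positive probability.

**Example 2.** Let $J=4$, and take the windows $(0,0.34)$, $(0.10,0.64)$, $(0.20,0.84)$ and $(0.29,1)$. As $U$ increases, the pattern $S(1)S(2)S(3)S(4)$ passes through $1000$, $1100$, $1110$, $1111$, $0111$, $0011$ and $0001$. The first three are harmed. The survival rates are $0.34$, $0.54$, $0.64$ and $0.71$, matching those estimated by Tong et al. (2024).

**Theorem 1** (*Window reduction*). Let $c$ be transitive, and let a compatible population satisfy $H(c)$. The units in any chosen collection of strata can be replaced by a window population of the same total probability so that:

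(i) the new population is compatible and satisfies $H(c)$;

(ii) its distributions of stratum means satisfy $\nu_z'\preceq\nu_z$ for every $z$.

Consequently, if $H(c)$ is attainable, it is attained with at most $2J-1$ harmed strata. If $h=1$, it is attained with at most $2J-1$ strata other than $\emptyset$.

Part (ii) says that simplifying the harmed strata never worsens the violation of principal ignorability, by any convex measure of dispersion. The next result shows that the count is essentially the best possible, and that the strata must be chosen from the data.

**Proposition 1** (*Limits of the reduction*). Let $h=1$ and $B_z=\mathbb R$. In each statement below, the observed law has equal survival rates in all arms, and $H_0$ is attainable.

(a) For some observed law, $H_0$ requires $2J-1$ strata other than $\emptyset$, of which $2J-3$ are harmed.

(b) For every harmed stratum $g$, there is an observed law under which $H_0$ forces $e_g=1/2$.

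(c) For every $\epsilon\in(0,1/2]$, there is an observed law with binary outcomes under which $H_0$ is attained with harmed probability $\epsilon$. If the harmed strata must be equally large, it cannot be attained with harmed probability below $(2^J-J-1)\epsilon$.

Thus, when both assumptions are relaxed, equating the harmed strata of a four-arm trial can overstate the harm needed to explain the data by a factor of at least eleven.

### 3.2 A linear program for the sensitivity analysis

Suppose that outcomes lie in $\{0,\ldots,K\}$, and that the finite entries of $c$ and finite endpoints of $B_z$ are integers. Other bounded outcomes can be rounded to a grid, which changes each SACE by at most the mesh. A direct program over response types would have $(K+2)^J$ unknowns.

We use instead nonnegative numbers $x_g$ for $g\in\mathcal Q$, and nonnegative measures $\xi_{gz}$ (for $z\in g\in\mathcal Q$), $\lambda_z$ and $\omega_z$ on $\{0,\ldots,K\}$. The variables $x_g$ and $\xi_{gz}$ describe a monotone subpopulation of probability $1-h$. For the remaining units, $\lambda_z$ is the distribution of a latent mean under arm $z$, and $\omega_z$ is its surviving part. Put $\sigma_z=\omega_z+\sum_{g\in\mathcal Q:\,g\ni z}\xi_{gz}$, and impose
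$$\sum_{g\in\mathcal Q}x_g=1-h,\qquad \xi_{gz}(\mathbb R)=x_g,\qquad \int y\,d(\xi_{gz}-\xi_{gz'})\le c_{zz'}x_g,\tag{1}$$
$$\lambda_z(\mathbb R)=h,\qquad \omega_z\le\lambda_z,\qquad \lambda_z[j,\infty)\le\lambda_{z'}[j-c_{zz'},\infty),\tag{2}$$
$$\sigma_z(B_z)=\sigma_z(\mathbb R)=p_z,\qquad \int y\,d\sigma_z=\int y\,dP_z,\qquad \int(y-j)_+\,d\sigma_z\le\int(y-j)_+\,dP_z.\tag{3}$$
Here $j=0,\ldots,K$, and constraints with $c_{zz'}=\infty$ are omitted.

**Theorem 2** (*Computation*). If $c$ is transitive, $H(c)$ is attainable if and only if the linear system (1)–(3) is feasible. The system has $O(J^2K)$ variables and constraints. If $c$ need not be transitive, deciding attainability is NP-hard, even with $h=1$, $B_z=\mathbb R$ and $K=J$.

Since $h$ enters linearly, one linear program also gives the smallest harmed probability at which $H(c)$ becomes attainable.

### 3.3 Finite-sample inference

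Code death as the outcome $-1$, and let $n_z$ be the size of arm $z$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\alpha$, every arm's distribution function is within $\{\log(2J/\alpha)/(2n_z)\}^{1/2}$ of its empirical version. Treat the $P_z$ as variables constrained to these bands, and reject if (1)–(3) is infeasible.

This remains a linear program, and the test has level $\alpha$ at every sample size. The observed laws for which (1)–(3) is feasible form a polytope, which is closed. Hence, as all $n_z$ grow, the power tends to one whenever $H(c)$ is not attainable.

## 4 Evidence for an effect under unrestricted violations

Throughout this section, $h=1$ and $B_z=\mathbb R$. No single SACE need then be learnable. For the survival rates in Example 2, $\sum_z\min(p_z,1-p_z)=1.45>1$, so the Fréchet bound allows any given one of the sixteen strata to be empty. The SACEs are nevertheless restricted jointly.

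### 4.1 Testable implications

**Theorem 3** (*Concave partitions of unity*). For outcomes in $[0,1]$, $H_0$ is attainable if and only if
$$\sum_{z=1}^J\int\phi_z\,dP_z\le1\tag{4}$$
for all continuous concave functions $\phi_z$ on $[0,1]$ satisfying $\sum_z\max(\phi_z,0)\le1$.

Linear splines give explicit members of this family. The amount by which they violate (4) also measures the size of the effects.

**Proposition 2** (*Spline inequality*). Take distinct arms $z_1,\ldots,z_k$ and knots $y_1<\cdots<y_k$ with smallest gap $a$. Every compatible population, with bounded outcomes or not, satisfies
$$\sum_{i=1}^kp_{z_i}-\sum_{i=1}^{k-1}\frac{\int(y-y_i)_+\,dP_{z_i}+\int(y_{i+1}-y)_+\,dP_{z_{i+1}}}{y_{i+1}-y_i}\ \le\ \Pr(G\ne\emptyset)+\frac1a\sum_{g\ne\emptyset}e_g\max_{z,z'\in g}\Delta_g(z,z').\tag{5}$$

The last sum is weighted by stratum size. If the left side exceeds one by $\eta$, that sum is at least $a\eta$.

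### 4.2 The contribution of additional arms

For a set $A$ of arms, let $\underline\Delta(A)$ be the infimum of the $d\ge0$ for which the subtrial with arms $A$ is compatible with all of its SACEs being at most $d$ in absolute value. This is the largest effect that the subtrial can prove.

**Theorem 4** (*A Helly-type bound*). Let outcomes lie in $[0,1]$, let $1\le k\le J$, and put $d_k=\max_{|A|=k}\underline\Delta(A)$. Then
$$\underline\Delta(\mathcal J)\le d_k+\frac{1-d_k}{k}.$$
For every $k$, there is a trial with $k+1$ arms for which $d_k=0$ and $\underline\Delta(\mathcal J)=1/k$.

No fixed subtrial size therefore gives a sharp analysis. However, examining $k$ arms at a time loses at most $1/k$ of the outcome range, regardless of $J$.

### 4.3 The number of survivors needed

Consider $n$ independent participants, with $Z$ uniform on $\mathcal J$ and outcomes in $[0,1]$. Call a test *valid* if it rejects with probability at most $\alpha$ whenever $H_0$ is attainable.

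**Theorem 5** (*Detection boundary*). Let $0<p\le1$.

(i) Against any observed law with all $p_z\le p$, every valid test has power at most $\alpha+4np^2$. Its power is at most $\alpha$ if $Jp\le1$.

(ii) If $Jp\ge4$, there is a valid test with power at least $1-\alpha^{-1}\exp(-np^2/6656)$ against every observed law satisfying, for all $z$,
$$p_z=p,\qquad E(|Y-z/J|\mid Z=z,S=1)\le p/16 .$$

The smallest survival rate at which an effect can be detected is thus of order $\max(1/J,n^{-1/2})$. Two arms with equal survival need more than half of the participants to survive. With enough arms and a sufficiently precise outcome, a number of survivors of order $\sqrt n$ is enough. The constants have not been optimized.

## 5 Illustration with a dose–response gradient

Suppose that every arm has survival rate $p>0$, so that the survival data give no sign of harm. Suppose that the survivors' outcomes in arm $z$ are distributed as $\theta_z+\varepsilon$, where $\theta_1\le\cdots\le\theta_J$. The error $\varepsilon$ has a unimodal density symmetric about zero, with quantile function $F^{-1}$. Let $B_z=\mathbb R$, and define
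$$\tau=\theta_J-\theta_1,\qquad D=E|\varepsilon|,\qquad I(u)=-\int_0^uF^{-1}(v)\,dv,\qquad t=\frac{\min(h,1-p)}{p}.$$

**Theorem 6** (*Gradients produced by harmed strata*).

(i) If $0<t\le1/2$, then $H_0$ is attainable if and only if $\tau\le2I(t)/(1-t)$.

(ii) If $t\ge1/2$, then $H_0$ is attainable whenever $\tau\le4Dt$. Conversely, suppose that for some integer $m>t$ the $\theta_z$ include $m+1$ equally spaced values from $\theta_1$ to $\theta_J$. Then $H_0$ is attainable only if $\tau\le Dm^2/(m-t)$.

The two bounds in (ii) coincide when $m=2t$. For every other $t\ge1/2$, some integer $m$ has $t/m\in[1/3,2/3]$, and for that $m$ they differ by a factor of at most $9/8$.

The condition in (i) is the trimming bound of Zhang and Rubin (2003) for the two extreme arms. The new content is that intermediate arms cannot improve it. When $t\ge1$, they become essential: any two arms can have disjoint survivors, so no pair refutes $H_0$, however large $\tau$ is.

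**Example 3.** Let $\varepsilon$ be standard normal. If $t=0.1$, harmed strata can produce a total rise of up to $0.39$, with any number of arms. If $h=1$ and $p=1/2$, three equally spaced arms refute $H_0$ exactly when $\tau>4\sqrt{2/\pi}\approx3.19$.

For comparison, as the $\theta_z$ become dense with $p=1/2$, Pearl's inequality $\int\max_z(dP_z/dy)\,dy\le1$ fails once $\tau>\sqrt{2\pi}\approx2.51$. Between these two values, some individuals must be affected, yet every SACE can be zero.

## 6 Discussion

The exponential number of harmed strata need not force a multi-arm sensitivity analysis to rely on a few chosen configurations. For transitive hypotheses, the analyst can specify only the total probability of harm and a range for the stratum means. The linear program then either refutes the hypothesis or yields an explanation with at most $2J-1$ harmed strata, whose plausibility can be examined directly.

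The results have three limitations. First, rejecting $H(c)$ shows that some stratum violates it, without identifying which one. The method therefore complements estimators for a named stratum, such as those of Tong et al. (2024). Second, sharpness holds within a covariate level or with covariates ignored. We have not characterized hypotheses about covariate-averaged effects when the covariate data are also used. Third, we have not studied finite-sample power by simulation. Example 3 indicates that, with no restriction on harm, only large effects can be established.

---

# SUPPLEMENTARY MATERIAL

## S1 Summary

Section S2 proves three lemmas. Sections S3, S4 and S5 prove the results of Sections 3, 4 and 5, respectively.

We use the following standard facts for measures with equal finite mass and equal first moments (Shaked and Shanthikumar, 2007, Section 3.A). Each of these conditions is equivalent to $\nu\preceq P$:

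- $\int(y-j)_+\,d\nu\le\int(y-j)_+\,dP$ for all real $j$.
- The quantile functions satisfy $\int_0^uq_\nu\ge\int_0^uq_P$ for all $u$.
- There is a Markov kernel $M$ such that $M(w,\cdot)$ has mean $w$ and $\int M(w,\cdot)\,\nu(dw)=P$ (Strassen, 1965).

The order is transitive and is preserved by adding measures. By Jensen's inequality, every compatible population satisfies $\nu_z\preceq P_z$.

## S2 Preliminary lemmas

**Lemma 1.** Let $U$ be a random variable, let $A(U)\subseteq\mathcal J$, and let $w_z(U)$ be real for $z\in A(U)$. Suppose that
$$\widetilde\nu_z:=\Pr\{z\in A(U),\ w_z(U)\in\cdot\}\preceq P_z\quad\text{for every }z.$$
Then there is a compatible population with $G=A(U)$ and $E\{Y(z)\mid U\}=w_z(U)$ for $z\in G$. Its distributions of stratum means satisfy $\nu_z\preceq\widetilde\nu_z$. It satisfies $H(c)$ if $w_z(U)-w_{z'}(U)\le c_{zz'}$ for all $z,z'\in A(U)$.

*Proof.* Let $M_z$ be Strassen's kernel from $\widetilde\nu_z$ to $P_z$. Given $U$, draw $Y(z)$ from $M_z\{w_z(U),\cdot\}$, independently over $z\in A(U)$. This reproduces $P_z$ and gives $\mu_g(z)=E\{w_z(U)\mid G=g\}$. The last two claims follow by Jensen's inequality and by averaging. ∎

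The next lemma is the description of the shadow of an atom in Beiglböck and Juillet (2016). We include its short proof.

**Lemma 2.** Let $\lambda$ be a finitely supported measure of mass $a$, with quantile function $q$ on $(0,a)$. Let $\omega\le\lambda$ have mass $b$. Then there is an interval $T\subseteq(0,a)$ of length $b$ such that the image $\omega'$ of Lebesgue measure on $T$ under $q$ satisfies $\omega'\preceq\omega$.

*Proof.* Assume $b>0$. Since $\omega\le\lambda$,
$$\int_0^bq\ \le\ \int y\,d\omega\ \le\ \int_{a-b}^aq .$$
By continuity, some $T=(s,s+b)$ has $\int_Tq=\int y\,d\omega$. Let $l$ and $r$ be the smallest and largest values of $q$ on $T$. Then $\omega'=\lambda\ge\omega$ on $(l,r)$, and $\omega'=0$ outside $[l,r]$.

Given a convex $f$, subtract its chord through $l$ and $r$, or a supporting line if $l=r$. The resulting function $\widetilde f$ vanishes at $l$ and $r$, is nonpositive between them, and is nonnegative elsewhere. The measures have equal mass and first moment, so $\int f\,d(\omega-\omega')=\int\widetilde f\,d(\omega-\omega')\ge0$. ∎

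The third lemma is the extension formula of McShane (1934). It is the only place where transitivity enters.

**Lemma 3.** Let $c$ be transitive. Let numbers $w_z\in[l,r]$, for $z\in g$, satisfy $w_z-w_{z'}\le c_{zz'}$. Then they extend to a vector $\bar w\in[l,r]^J$ satisfying these inequalities for all $z,z'\in\mathcal J$.

*Proof.* Put $\bar w_z=\min\{r,\min_{k\in g}(w_k+c_{zk})\}$, with $\min\emptyset=\infty$. This lies in $[l,r]$ and equals $w_z$ for $z\in g$. If $\bar w_{z'}=r$, then $\bar w_z\le\bar w_{z'}+c_{zz'}$ because $c\ge0$. Otherwise $\bar w_{z'}=w_k+c_{z'k}$ for some $k\in g$, and $\bar w_z\le w_k+c_{zk}\le\bar w_{z'}+c_{zz'}$. ∎

## S3 Proofs of the reduction and computation results

### S3.1 Proof of Theorem 1

First suppose that all strata are to be replaced. By Lemma 3, extend the means of each stratum to a vector $\bar\mu_g\in\mathbb R^J$ satisfying the inequalities in $H(c)$. The added coordinates are auxiliary numbers and are not outcomes of the dead.

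Let $\lambda_z$ be the law of $\bar\mu_G(z)$, with quantile function $q_z$. Since $\bar\mu_G(z)\le\bar\mu_G(z')+c_{zz'}$ almost surely,
$$q_z(u)\le q_{z'}(u)+c_{zz'}\qquad(0<u<1).$$
Also $\nu_z\le\lambda_z$. Lemma 2 therefore gives an interval $T_z$ whose image under $q_z$ is a measure $\widetilde\nu_z\preceq\nu_z\preceq P_z$. Apply Lemma 1 with $U$ uniform, $A(U)=\{z:U\in T_z\}$ and $w_z=q_z$. The result is a window population satisfying (i) and (ii).

For a general collection $\mathcal F$ of strata with positive probability, apply this argument to the conditional population given $G\in\mathcal F$. Then mix the result with the unchanged units. The measures $P_z$ are preserved. Each stratum mean of the mixture averages the corresponding means of the two components, with weights that do not depend on $z$. Thus $H(c)$ is preserved, and (ii) follows from additivity of the convex order and Jensen's inequality.

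Applying (ii) to the convex function $\operatorname{dist}(\cdot,B_z)$ shows that Assumption 2 is preserved. If $\mathcal F$ consists of the harmed strata, every harmed unit of the new population lies in its window component. Hence Assumption 1 is preserved and at most $2J-1$ harmed strata remain. If $h=1$, take $\mathcal F$ to be all strata. ∎

### S3.2 Proof of Proposition 1

(a) Let $P_z=(\langle2z-1\rangle+\langle2z\rangle+\langle2z+1\rangle)/(2J+1)$. To attain $H_0$, give each unit one outcome, uniform on $\{1,\ldots,2J+1\}$, and let it survive the arms whose support contains that outcome.

Under $H_0$, nonadjacent arms cannot share a stratum, because their outcome ranges are disjoint. The stratum $\{z,z+1\}$ must have mean $2z+1$, the largest outcome in arm $z$. Its probability is therefore at most $1/(2J+1)$. Hence
$$1\ge\Pr(G\ne\emptyset)=\sum_zp_z-\sum_{z<J}e_{\{z,z+1\}}\ge\frac{3J-(J-1)}{2J+1}=1 .$$
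All $J-1$ adjacent pairs thus have probability $1/(2J+1)$, and all $J$ singletons have at least that probability. Among these strata, only $\{J\}$ and $\{J-1,J\}$ are monotone.

(b) Let $P_z=\tfrac12\langle\mathbf 1(z\in g)\rangle$. Equal probabilities on $g$ and its complement attain $H_0$. Under $H_0$, surviving some arm in $g$ and surviving some arm outside $g$ are disjoint events. Each has probability at least $1/2$, hence exactly $1/2$. Every arm in $g$ has survival rate $1/2$, so $G=g$ on the first event.

(c) Let $P_1=(\tfrac12-\epsilon)\langle0\rangle+\epsilon\langle1\rangle$, and let $P_z=\tfrac12\langle0\rangle$ for $z>1$. To attain $H_0$, give probability $\epsilon$ to each of $\{1\}$ and $\{2,\ldots,J\}$, and $\tfrac12-\epsilon$ to each of $\mathcal J$ and $\emptyset$. Let the outcome be one in $\{1\}$ and zero elsewhere. Only $\{1\}$ is harmed.

Under $H_0$, a stratum containing arm 1 and another arm has mean zero, so it contains no outcome equal to one. Hence $e_{\{1\}}\ge\epsilon$, and the claim follows. ∎

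### S3.3 Proof of Theorem 2

*Necessity.* Take a population attaining $H(c)$. Using $G$ and independent randomization, define a label $L\in\{0,1\}$ with $\Pr(L=1)=h$ and $L=1$ on all harmed strata. By Lemma 3, extend the stratum means to $\bar\mu_g\in[0,K]^J$. Let $\zeta$ be an independent uniform variable on $(0,1)$, and set
$$W_z=\lfloor\bar\mu_G(z)+\zeta\rfloor .$$
Using one $\zeta$ for all coordinates is a standard dependent rounding (Bertsimas et al., 1999).

By integrality, $W_z-W_{z'}\le c_{zz'}$ for all $z,z'$, and $W_z\in B_z$ for $z\in G$. Moreover, $E\{f(W_z)\mid G,L\}=f\{\bar\mu_G(z)\}$ for every continuous $f$ that is linear between consecutive integers. Define
$$x_g=\Pr(L=0,G=g),\qquad \xi_{gz}=\Pr(L=0,G=g,W_z\in\cdot),$$
$$\lambda_z=\Pr(L=1,W_z\in\cdot),\qquad \omega_z=\Pr(L=1,z\in G,W_z\in\cdot).$$
Constraints (1) and (2) follow directly. For $f$ as above, $\int f\,d\sigma_z=\int f\,d\nu_z$. Together with $\nu_z\preceq P_z$, this gives (3).

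*Sufficiency.* Take a feasible solution. Both sides of the last inequality in (3) are piecewise linear in real $j$, with knots in $\{0,\ldots,K\}$, and they agree for $j\le0$ and $j\ge K$. Hence $\sigma_z\preceq P_z$. By (2), the quantile functions of the $\lambda_z$ on $(0,h)$ satisfy $q_z\le q_{z'}+c_{zz'}$. Apply Lemma 2 to $\omega_z\le\lambda_z$ to obtain windows $T_z$.

With probability $h$, let $U$ be uniform on $(0,h)$, with $A(U)=\{z:U\in T_z\}$ and $w_z=q_z$. With probability $x_g$, let $U$ be the label $g\in\mathcal Q$, with $A(U)=g$ and $w_z=x_g^{-1}\int y\,d\xi_{gz}$. Then $\widetilde\nu_z\preceq\sigma_z\preceq P_z$. Lemma 1 gives a compatible population satisfying $H(c)$, with harmed probability at most $h$. It satisfies Assumption 2 because $\nu_z\preceq\sigma_z$ and $\sigma_z$ is supported on $B_z$.

*Hardness.* The fractional chromatic number $\chi_f$ of a graph is the smallest total weight on independent sets that covers each vertex with weight at least one. Comparing $\chi_f$ with a given rational number is NP-hard (Lund and Yannakakis, 1994).

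Given a graph on $\mathcal J$ and a rational $p\in(0,1]$, put $P_z=p\langle z\rangle$. Set $c_{zz'}=c_{z'z}=0$ on edges, and $c_{zz'}=\infty$ for other distinct pairs. A compatible population satisfies $H(c)$ exactly when $G$ is almost surely an independent set. Attainability therefore means that some random independent set contains each vertex with probability $p$. Excess coverage can be removed by deleting vertices from sets, so this is equivalent to $\chi_f\le1/p$. ∎

## S4 Proofs of the results under unrestricted violations

### S4.1 Proof of Theorem 3

Under $H_0$, each stratum $g\ne\emptyset$ has a common mean $w_g$. By Jensen's inequality,
$$\sum_z\int\phi_z\,dP_z\le\sum_{g\ne\emptyset}e_g\sum_{z\in g}\phi_z(w_g)\le1 .$$

For the converse, regard populations as probability measures on the compact space $(\{-1\}\cup[0,1])^J$. The hypothesis $H_0$ consists of the continuous linear restrictions
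$$E[\mathbf 1(G=g)\{Y(z)-Y(z')\}]=0\qquad(z,z'\in g).$$
The set $\mathcal N$ of tuples $(P_z')$ for which $H_0$ is attainable is therefore convex and weakly compact. It contains the zero tuple. If $(P_z)\notin\mathcal N$, strict separation and rescaling give continuous functions $f_z$ with
$$\sum_z\int f_z\,dP_z>1\ge\sum_z\int f_z\,dP_z'\qquad\text{for all }(P_z')\in\mathcal N .$$

Let $\phi_z$ be the concave envelope of $f_z$. It is continuous, and $\phi_z(w)$ is the maximum of $\int f_z\,d\pi$ over laws $\pi$ on $[0,1]$ with mean $w$. Fix $w$, and consider the population with the single stratum $\{z:\phi_z(w)>0\}$, with each $Y(z)$ drawn from a maximizing law. This population satisfies $H_0$, so $\sum_z\max\{\phi_z(w),0\}\le1$. Since $\phi_z\ge f_z$, the functions $\phi_z$ violate (4). ∎

### S4.2 Proof of Proposition 2

Put $y_0=-\infty$ and $y_{k+1}=\infty$, and define the concave functions
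$$\phi_i(y)=1-\frac{(y_i-y)_+}{y_i-y_{i-1}}-\frac{(y-y_i)_+}{y_{i+1}-y_i}.$$
The left side of (5) is $\sum_i\int\phi_i\,dP_{z_i}$.

Let $R_0=1$ and $R_k=0$. For $0<i<k$, let $R_i$ be zero up to $y_i$, one from $y_{i+1}$, and linear between. Then $\max(\phi_i,0)=R_{i-1}-R_i$. If the smallest and largest means of a stratum $g$ are $l$ and $r$, then
$$\sum_{i:\,z_i\in g}\phi_i\{\mu_g(z_i)\}\le\sum_{i=1}^k\{R_{i-1}(r)-R_i(l)\}=1+\sum_{i=1}^{k-1}\{R_i(r)-R_i(l)\}\le1+\frac{r-l}{a}.$$
The first inequality uses that every $R_i$ is nondecreasing and every summand on its right is nonnegative. Multiply by $e_g$, sum over $g\ne\emptyset$, and apply Jensen's inequality. ∎

### S4.3 Proof of Theorem 4

The bound is trivial if $d_k=1$. Otherwise fix $d\in(d_k,1)$, put $b=(1-d)/k$, and let
$$E_i=[(i-1)b,\ ib+d],\qquad i=1,\ldots,k.$$
Every subset of $[0,1]$ with diameter at most $d$ lies in some $E_i$.

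Let $C_z$ be the set of probability vectors $(\pi_1,\ldots,\pi_k)$ for which $P_z=\sum_iP_{zi}$, where each measure $P_{zi}$ has mass at most $\pi_i$ and is zero or has mean in $E_i$. These conditions are linear in $\pi$ and the $P_{zi}$, so $C_z$ is convex.

Any $k$ of the sets $C_z$ intersect. To see this, take a population for those $k$ arms whose SACEs are at most $d$. Assign each stratum to an interval $E_i$ containing all its means, with $\emptyset$ assigned arbitrarily. The probabilities of the resulting $k$ classes form a common point.

Helly's theorem states that finitely many convex sets in dimension $k-1$ have a common point if every $k$ of them do. Hence some $\pi$ lies in every $C_z$. Draw a class $i$ with probability $\pi_i$. Given $i$, generate survival and outcomes independently across arms, using $P_{zi}/\pi_i$ in arm $z$. This population is compatible. Each of its SACEs averages differences between two points of the same $E_i$, so it is at most $d+b$ in absolute value. Now let $d\downarrow d_k$.

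For the last claim, take $P_z=k^{-1}\langle(z-1)/k\rangle$ for $z=1,\ldots,k+1$. Any $k$ arms can have disjoint survivors, so $d_k=0$. The $k+1$ survival rates sum to more than one, so some stratum survives two arms. Its effect is at least $1/k$ in absolute value, which matches the upper bound. ∎

### S4.4 Proof of Theorem 5

(i) If $Jp\le1$, the arms can have disjoint survivors, so $H_0$ is attainable.

In general, let $k=\lfloor1/p\rfloor\ge1/(2p)$ and $w_i=(i-1/2)/k$ for $i=1,\ldots,k$. For an arm with $p_z>0$, let $m_z$ be its survivor mean. If $m_z\le1/2$, choose $i(z)$ with $0\le w_{i(z)}-m_z\le1/k$, and set
$$\epsilon_z=\frac{w_{i(z)}-m_z}{1-m_z}\le\min(1,4p),\qquad P_z'=(1-\epsilon_z)P_z+\epsilon_zp_z\langle1\rangle .$$
If $m_z>1/2$, argue symmetrically with $\langle0\rangle$. In both cases $P_z'$ has mean $w_{i(z)}$.

Divide the population into $k$ classes of probability $1/k\ge p$. Independently for each arm, select its survivors at random from class $i(z)$ and draw their outcomes from $P_z'/p_z$. Arms that share survivors have the same mean, so $H_0$ is attainable for $(P_z')$. The two laws of one observation differ by at most $4p^2$ in total variation. The laws of $n$ observations therefore differ by at most $4np^2$.

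(ii) Let $r=\lfloor Jp/4\rfloor\ge1$ and $a=r/J\in[p/8,p/4]$. The concave functions $\phi_z(y)=r^{-1}(1-|Jy-z|/r)$ satisfy $\sum_z\max(\phi_z,0)\le1$, because each residue class of $z$ modulo $r$ contributes at most $1/r$. Define
$$V=\frac Sa\left(1-\frac{|Y-Z/J|}{a}\right),$$
with $V=0$ after death. Then $E(V)=\sum_z\int\phi_z\,dP_z$ and $|V-1|\le a^{-2}$.

We use a betting test (see Waudby-Smith and Ramdas, 2024). Put $\gamma=a^2/52$, and reject when
$$\Lambda_n=\prod_{i=1}^n\{1+\gamma(V_i-1)\}\ge1/\alpha .$$
All factors are positive. If $H_0$ is attainable, (4) gives $E(\Lambda_n)\le1$, so the test is valid by Markov's inequality.

Under the stated alternatives, the mean of $|Y-z/J|$ among survivors is at most $a/2$. Hence $E(V)\ge p/(2a)\ge2$ and $E|V-1|\le1+3p/(2a)\le13$. It follows that $E(V-1)^2\le13a^{-2}$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,
$$E\left[\{1+\gamma(V-1)\}^{-1}\right]\le1-\gamma+26\gamma^2a^{-2}=1-\gamma/2 .$$
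Markov's inequality for $\Lambda_n^{-1}$ gives $\Pr(\Lambda_n<1/\alpha)\le\alpha^{-1}e^{-n\gamma/2}$. Finally, $\gamma/2\ge p^2/6656$. ∎

## S5 Proof of Theorem 6

If $\tau=0$, all arms can have the same survivors, and the claims hold. Assume $\tau>0$.

*Necessity.* A unit that survives some arm either survives arm $J$ or is harmed. Therefore
$$\Pr(G\ne\emptyset)\le\min(1,p+h)=p(1+t).$$
In case (i), at least a fraction $1-t$ of the survivors of arm 1 also survive arm $J$, and conversely. The mean of these common survivors is at most $\theta_1+I(t)/(1-t)$ under arm 1. It is at least $\theta_J-I(t)/(1-t)$ under arm $J$. Under $H_0$ the two means agree, which gives the bound.

In case (ii), apply (5) to the $m+1$ equally spaced arms, with knots at their $\theta_z$. Since $E(\varepsilon_+)=D/2$, it gives
$$p(m+1)-pm^2D/\tau\le p(1+t).$$
This rearranges to $\tau\le Dm^2/(m-t)$.

*Sufficiency.* Let $\kappa(u)=I(u)/\{u(1-u)\}$. This function is symmetric about $1/2$, and $\kappa(1/2)=2D$. By unimodality, $F^{-1}$ is concave on $(0,1/2]$, and it vanishes at $1/2$. Hence $-F^{-1}(v)/(1-2v)$ is nonincreasing on $(0,1/2)$. Since $\kappa(u)$ is the average of this ratio over $(0,u)$ with weight $1-2v$, $\kappa$ is nonincreasing on $(0,1/2]$.

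Put $\beta=\tau/t$. In both cases, the sufficient condition in the theorem is
$$\beta/2\le\kappa\{\min(t,1/2)\}.\tag{6}$$
Define $q(v)=\theta_1+\beta(v-1/2)$ on $(0,1+t)$. If $t<1/2$, replace $q$ on $[t,1]$ by its average there, which keeps it nondecreasing. Let
$$s_z=(\theta_z-\theta_1)/\beta\in[0,t],\qquad T_z=(s_z,s_z+1).$$
When the replacement is made, every window contains $(t,1)$. So in both cases $q$ has average $\theta_z$ over $T_z$.

The law of $q$ on $T_z$ precedes that of $\theta_z+\varepsilon$ in convex order provided that
$$N_z(u):=-\int_0^u\{q(s_z+v)-\theta_z\}\,dv\le I(u)\qquad(0\le u\le1).$$
If $t\ge1/2$, then $N_z(u)=\beta u(1-u)/2$, and this follows from (6) because $\kappa$ is smallest at $1/2$.

If $t<1/2$, the same formula for $N_z$ holds when $u\le t-s_z$ or $u\ge1-s_z$. For those $u$ we have $\min(u,1-u)\le t$, so (6) again suffices. Between these two ranges, $N_z$ is linear and $I$ is concave, so the inequality follows from its validity at the endpoints.

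Let $U$ have density $p$ on $(0,1+t)$, and assign the remaining probability to units that never survive. Lemma 1, with $A(U)=\{z:U\in T_z\}$ and $w_z=q$ for all $z$, gives a compatible population satisfying $H_0$. For $U>t$, the indicator $S(z)=\mathbf 1(U<s_z+1)$ is nondecreasing in $z$. The harmed probability is therefore at most $pt\le h$. ∎
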